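# Incremental Stability without Asymptotic Stability and Its Implications for Equilibrium Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oliveira, de Oliveira, Sznaier and Sontag showed that an incrementally stable system with a locally asymptotically stable equilibrium set is globally semistable, so that its equilibria form a retract of the state space. They left open what remains true without the local hypothesis, even for a linear incremental gain. We answer this question for arbitrary gains and arbitrary proper compatible metrics. On $\mathbb R^n$, one bounded trajectory forces the equilibrium set to be nonempty, path-connected, locally path-connected and rationally acyclic. Conversely, every rationally acyclic finite complex is homotopy equivalent to the equilibrium set of a smooth system with a linear Euclidean gain. In particular, the equilibria need not form a retract. On more general domains, we bound the Betti numbers of the equilibrium set and determine its Euler characteristic.

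**Keywords:** incremental stability, semistability, equilibrium sets, uniformly Lipschitz flows

## I. Introduction

Consider the system
$$\dot x=g(x),\tag{1}$$
with flow $\varphi_t$ and equilibrium set $S$. Incremental stability bounds the separation of two trajectories by a function of their initial separation:
$$d(\varphi_t x,\varphi_t y)\le\sigma(d(x,y)),\qquad t\ge0.\tag{2}$$
Unlike strict contraction, it allows many equilibria. It holds for convex gradient flows and, in a suitable metric, for gradient flows satisfying the Polyak–Łojasiewicz inequality [1]. It also allows persistent oscillation, as in the descent–ascent flow $\dot x=-y$, $\dot y=x$ of the function $xy$.

The central structural result of Oliveira, de Oliveira, Sznaier and Sontag [1, Theorem 5] treats the non-oscillatory case. On a closed connected domain with $S\neq\emptyset$, global semistability is equivalent to the existence of a proper compatible metric in which (2) holds and $S$ is locally asymptotically stable. The endpoint map is then a continuous retraction onto $S$ (see also [2]), and $S$ inherits connectedness and path-connectedness from the domain.

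These authors go on to ask whether $S$ is still nonempty and a retract when local asymptotic stability is dropped. They describe this as apparently open even for the Euclidean metric and $\sigma(r)=\ell r$ with $\ell$ arbitrary. We study the question in its general form: *what does incremental stability alone imply about the equilibrium set?*

Earlier answers restrict the metric, the gain or the vector field. For flows that are non-expansive in a norm, a bounded trajectory implies an equilibrium [3], [4]. Weakly contracting gradient flows have path-connected equilibrium sets [5]. On bounded convex sets with a linear gain, $S$ is a nonempty retract when $\ell$ is close to one [6]. In Hilbert space this range was enlarged to $\ell<\sqrt2$ (see [7]) and recently to $\ell<\pi/2$ by Ma [8]; see also [9] for existence. Those proofs iterate a center or barycenter construction whose convergence requires a small $\ell$.

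Existence of an equilibrium in the general case cannot follow from boundedness alone. There are flows on $\mathbb R^3$ with all trajectories bounded and no equilibrium [10]. The discrete-time analogue is also false, since Euclidean spaces admit periodic diffeomorphisms without fixed points [11], [12].

Our contributions are the following.

1. We remove local asymptotic stability from the equivalence in [1, Theorem 5]. Stable equilibria are replaced by stable almost periodic trajectories, and the endpoint map by an asymptotic phase map (Theorem 1). This step uses classical arguments.

2. On locally contractible domains with finite Betti numbers, we show that $S$ is locally path-connected, bound its Betti numbers, and compute its Euler characteristic (Theorem 2). On $\mathbb R^n$ or a closed convex set, a bounded trajectory implies that $S$ is nonempty, path-connected and rationally acyclic, whatever the gain.

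3. For a linear Euclidean gain of any size, we give an explicit bound on the distance to $S$ (Proposition 1).

4. We prove that rational acyclicity is the only restriction on the finite homotopy types of equilibrium sets in Euclidean spaces, even for smooth systems with a linear Euclidean gain (Theorem 3).

Thus the existence half of the question in [1] has a positive answer, given a bounded trajectory, and the retraction half has a negative one.

## II. Preliminaries

### A. Stability Notions

Throughout, $g:\mathbb R^n\to\mathbb R^n$ is $C^1$ and $G\subseteq\mathbb R^n$ is nonempty and closed. Solutions starting in $G$ exist and remain in $G$ for all $t\ge0$. We put $S=\{x\in G:g(x)=0\}$.

**Definition 1.** A metric $d$ on $G$ is *compatible* if it induces the Euclidean topology, and *proper* if its closed balls are compact. System (1) is *incrementally stable* (IS) on $G$ if (2) holds on $G$ for some proper compatible $d$ and some class-$\mathcal K$ function $\sigma$. It has *Euclidean gain* $\ell$ if one can take $d(x,y)=\|x-y\|$ and $\sigma(r)=\ell r$.

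**Definition 2.** The trajectory of $p\in G$ is *Lyapunov stable* if $\sup_{t\ge0}\|\varphi_ty-\varphi_tp\|\to0$ as $y\to p$ in $G$. It is *almost periodic* if it is the restriction to $t\ge0$ of a Bohr almost periodic function. The system is *globally semistable* if every trajectory converges to a Lyapunov stable equilibrium.

An almost periodic trajectory is bounded, and its initial point $p$ belongs to its limit set $\omega(p)$.

### B. Topological Notions

We write $H^q$ for Čech cohomology with real coefficients, and $b_q=\dim H^q$. The sums of the even and odd Betti numbers are $b_{\rm ev}$ and $b_{\rm odd}$, and $\chi=b_{\rm ev}-b_{\rm odd}$. A space is *rationally acyclic* if $b_0=1$ and all other $b_q$ vanish. It is *locally contractible* if every neighborhood of a point contains a smaller neighborhood that is null-homotopic in it.

Besides basic algebraic topology, we use the following facts.

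**(T1)** Čech cohomology takes inverse limits of compact spaces to direct limits. For a compact subset of a manifold, it is the direct limit of the cohomology of the open neighborhoods. In particular, it vanishes above degree $n$ for compact subsets of $\mathbb R^n$ [13].

**(T2)** A closed locally contractible subset of $\mathbb R^n$ is a retract of an open neighborhood, and its Čech and singular cohomologies agree [13].

**(T3)** Call an inverse sequence of vector spaces $(M_i)$ *tame* if, for each $i$, some map $M_j\to M_i$ has finite rank. Sequences of subspaces of a tame sequence are tame, and tame sequences satisfy the Mittag-Leffler condition. Hence inverse limits preserve exactness for tame sequences. If a space $X$ is the union of compact sets $X_i\subseteq\operatorname{int}X_{i+1}$ and every sequence $(H^q(X_i))_i$ is tame, then $H^q(X)=\varprojlim H^q(X_i)$ [14, Section 2.7].

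**(T4)** Every subset of $\mathbb R$ definable in the real exponential field $\mathbb R_{\exp}$ is a finite union of points and intervals [15]. By Sard's theorem, a smooth definable function on a smooth definable manifold therefore has finitely many critical values.

**(T5)** A compact smooth $h$-cobordism of dimension at least six with fundamental group $\mathbb Z$ is a product. This is the $s$-cobordism theorem together with $\operatorname{Wh}(\mathbb Z)=0$ [16].

## III. Incrementally Stable Systems

### A. Asymptotic Phase

**Theorem 1.** The following statements are equivalent.

1. System (1) is IS on $G$ and has a bounded trajectory.
2. For every $x\in G$ there is $p\in G$ whose trajectory is Lyapunov stable and almost periodic, and such that $\|\varphi_tx-\varphi_tp\|\to0$.

When they hold, $p=P(x)$ is unique, $d(Px,Py)\le\sigma(d(x,y))$, and $P$ retracts $G$ onto a closed set $A$. Moreover, a compact connected metrizable abelian group $K$ acts continuously on $A$, the flow on $A$ is given by a dense one-parameter subgroup of $K$, and $S$ is the fixed-point set of $K$.

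The proof is in the appendix. The group consists of the limits of $\varphi_t$ as $t\to\infty$, a classical construction for almost periodic semigroups [17], [18]. The converse implication uses the metric introduced in [1].

**Remark 1.** If $G$ is connected and $S$ is nonempty and locally asymptotically stable, then $S$ attracts every trajectory [1, Lemma 3]. In that case $A=S$, the map $P$ is the endpoint map, and statement 2 becomes global semistability. This is the situation of [1, Theorem 5].

### B. Topology of the Equilibrium Set

In general $P$ does not map into $S$, so the connectedness argument of [1] is unavailable. Our main result replaces it.

**Theorem 2.** Let $G$ be locally contractible with finite Betti numbers. Suppose (1) is IS on $G$ and has a bounded trajectory. Then $S$ is locally path-connected, and
$$b_{\rm ev}(S)\le b_{\rm ev}(G),\qquad b_{\rm odd}(S)\le b_{\rm odd}(G),\qquad\chi(S)=\chi(G).\tag{3}$$
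In particular, $S$ has at most $b_{\rm ev}(G)$ path components, and $S\ne\emptyset$ if $\chi(G)\ne0$.

Relations of the form (3) are classical for torus actions under finiteness assumptions [19]. The theory has been extended to compact connected abelian groups, notably on cohomology manifolds and spheres [20] and on compact spaces [21]. Here $A$ may be noncompact and need not be a manifold, and we have no bound on the dimension of $K$ or on the number of orbit types.

The proof, given in the appendix, maps $A$ into linear systems by means of eigenfunctions and applies the localization operator $d+\iota$ of Witten and Atiyah–Bott [22], [23]. This relates the cohomology of a compact invariant set to that of its equilibria in $n+1$ steps, however large $K$ is. Because the number of steps is fixed, the relation can be used both on shrinking neighborhoods and on an exhaustion of $A$.

**Corollary 1.** Let $G$ be a retract of $\mathbb R^n$, for instance $\mathbb R^n$ itself or a closed convex set. If (1) is IS on $G$, then exactly one of the following holds:

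1. every trajectory is unbounded;
2. every trajectory is bounded, and $S$ is nonempty, path-connected, locally path-connected and rationally acyclic.

In particular, an isolated equilibrium is the only equilibrium.

*Proof.* The set $G$ is contractible and locally contractible. If one trajectory is bounded, then all are, by (2). Equation (3) gives $b_{\rm odd}(S)=0$ and $b_{\rm ev}(S)=1$. Hence $S\neq\emptyset$, $b_0(S)=1$, and the other Betti numbers vanish. A connected, locally path-connected space is path-connected. ∎

The topology of $G$ has to enter these statements: a rigid rotation of an annulus has no equilibrium, and a rigid rotation of a two-sphere has exactly two.

For a linear gain, the same method locates an equilibrium. A dimension-free estimate of this kind is proved in [8] for $\ell<\pi/2$. The following one holds for every $\ell$.

**Proposition 1.** If $G$ is convex and (1) has Euclidean gain $\ell$ on $G$, then for all $x\in G$,
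$$\operatorname{dist}(x,S)\le(1+\ell+\dots+\ell^n)\,\sup_{t\ge0}\|\varphi_tx-x\|.$$

## IV. Prescribed Equilibrium Sets

### A. Example of an Equilibrium Set That Is Not a Retract

A classical group action [24] shows that the retraction property fails on a ball. Let $M$ be a Mazur manifold [25]: a compact contractible smooth 4-manifold with $\pi_1(\partial M)\neq1$ and $M\times[0,1]\cong D^5$. Rotation of the disk $D^2$ gives a smooth circle action on $\partial(M\times D^2)\cong\mathbb S^5$, with corners rounded. Its fixed-point set is $\partial M$.

Remove a small invariant open ball about a fixed point, and identify the remainder with the closed unit ball $G\subset\mathbb R^5$. Extend the generator of the action to a smooth field $g$ on $\mathbb R^5$. The flow on $G$ is periodic, so $D\varphi_t$ is uniformly bounded there. Since $G$ is convex, the system has a finite Euclidean gain. Its equilibrium set is $\partial M$ minus an open 3-ball. This set is not simply connected, so it is not a retract of $G$.

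### B. A Converse to Corollary 1

Fixed-point sets of smooth torus actions on balls are acyclic over $\mathbb Z$ [19]. Examples of the above type therefore leave open whether Corollary 1 could be strengthened to integer coefficients. The next theorem excludes this, along with any other restriction on finite homotopy types.

**Theorem 3.** For a nonempty finite simplicial complex $\Lambda$, the following statements are equivalent.

1. $\Lambda$ is homotopy equivalent to the equilibrium set of a system that is IS on some $\mathbb R^n$.
2. $\Lambda$ is homotopy equivalent to the equilibrium set of a $C^\infty$ system with finite Euclidean gain on $\mathbb R^n$, where $n=2\dim\Lambda+8$.
3. $\Lambda$ is rationally acyclic.

For example, a smooth system on $\mathbb R^{12}$ can satisfy $\|\varphi_tx-\varphi_ty\|\le\ell\|x-y\|$ for all $x,y$ and $t\ge0$ while its equilibrium set has the homotopy type of the real projective plane.

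The construction is in the appendix. We surround $\Lambda$ with a chain of oscillations whose frequencies are the powers of an integer $m$ annihilating the reduced homology of $\Lambda$. This makes the resulting space contractible. The use of a mapping telescope is inspired by [11], [12], and enlarging a prescribed fixed set by nontrivial orbits is a standard idea in converse Smith theory [26]. The additional work is to realize the space by a smooth vector field on all of $\mathbb R^n$, with one Lipschitz constant for all times despite the unbounded frequencies.

## V. Conclusion

Without local asymptotic stability, an IS system on $\mathbb R^n$ with a bounded trajectory still has a nonempty path-connected equilibrium set. That set need not be a retract, and the finite homotopy types that occur are exactly the rationally acyclic ones. We have not determined the smallest Euclidean gain at which the retraction property fails for flows, or whether torsion in homology can occur when the domain is compact and convex.

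## VI. Appendix

### A. Proof of Theorem 1

**(1) ⇒ (2).** By (2) and properness, all trajectories are relatively compact and the maps $\varphi_t$ are equicontinuous. Give $C(G,G)$ the topology of uniform convergence on compact sets. It is metrizable, and composition is continuous. By the Arzelà–Ascoli theorem,
$$K=\bigcap_{T\ge0}\overline{\{\varphi_t:t\ge T\}}$$
is a nested intersection of compact connected sets. It is therefore nonempty, compact and connected.

The elements of $K$ satisfy (2) and commute with each other and with the flow. The set $K$ is closed under composition, and under composition with each $\varphi_t$. Also $\omega(x)=Kx$ for every $x$.

Let $k=\lim\varphi_{t_j}$ and $k'=\lim\varphi_{t_j'}$, with $t_j,t'_j\to\infty$. Pass to subsequences so that $t_j'-t_j\to\infty$ and $\varphi_{t_j'-t_j}\to k''\in K$. Then $kk''=k'$. A nonempty commutative semigroup in which division is always possible is a group. Inversion is continuous because its graph is closed in the compact space $K\times K$.

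Let $P$ be the identity element of $K$. Since $P^2=P$, it is a retraction onto the closed set $A=P(G)$, and $K$ acts on $A$. The map $t\mapsto\varphi_tP$ extends by inversion to a continuous homomorphism $\mathbb R\to K$. Its image is dense, since $\varphi_{t_j}\to k$ implies $\varphi_{t_j}P\to k$. It gives the flow on $A$, so trajectories in $A$ are almost periodic. Every equilibrium is fixed by $K$, and every point fixed by $K$ is fixed by the flow.

Choose $t_j\to\infty$ with $\varphi_{t_j}\to P$. Then $d(\varphi_{t_j}x,\varphi_{t_j}Px)\to d(Px,P^2x)=0$, and (2) gives $d(\varphi_tx,\varphi_tPx)\to0$. On compact sets, $d$ and the Euclidean metric define the same uniform structure. Hence $\|\varphi_tx-\varphi_tPx\|\to0$, and (2) makes every trajectory Lyapunov stable.

Finally, any $p$ as in statement 2 lies in $\omega(p)\subseteq A$ and satisfies $Px=Pp$. Thus $p=Px$.

**(2) ⇒ (1).** All trajectories are bounded. Following [1], set
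$$d(x,y)=\sup_{t\ge0}\|\varphi_tx-\varphi_ty\|.$$
This is a finite metric that dominates the Euclidean one, and the flow is non-expansive in it.

Fix $x$, its associated point $p$, and $\epsilon>0$. By Lyapunov stability, $p$ has an open neighborhood $U$ in $G$ on which $d(\cdot,p)<\epsilon$. Since $p\in\omega(p)=\omega(x)$, some $\varphi_Tx$ lies in $U$. For $y$ close to $x$ we have $\varphi_Ty\in U$ and $\|\varphi_ty-\varphi_tx\|<\epsilon$ on $[0,T]$, so $d(x,y)\le2\epsilon$. Thus $d$ is compatible. Its closed balls are closed and bounded in $\mathbb R^n$, so it is proper. ∎

### B. Proof of Theorem 2

We begin with a lemma about the action of $K$ on $A$.

**Lemma 1.** To each compact $K$-invariant set $X\subseteq A$ one can attach $\mathbb Z/2$-graded vector spaces $E_q(X)$, $-1\le q\le n$, with
$$E_{-1}(X)=0,\qquad E_0(X)=H^0(X),\qquad E_n(X)\cong H^*(X\cap S),$$
and exact sequences
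$$\cdots\to E_{q-1}(X)\to E_q(X)\to H^q(X)\xrightarrow{\partial}E_{q-1}(X)\to\cdots.\tag{4}$$
Here $H^q$ has parity $q$, and only $\partial$ reverses parity. All these maps commute with restriction to smaller invariant compact sets. For invariant compact sets $X_0\subseteq\dots\subseteq X_{q+1}$,
$$\operatorname{rank}\big[E_q(X_{q+1})\to E_q(X_0)\big]\le\sum_{p=0}^q\operatorname{rank}\big[H^p(X_{p+1})\to H^p(X_p)\big].\tag{5}$$

*Proof.* **Linear coordinates.** For each of the countably many characters $\lambda$ of $K$, and each $i\le n$, consider the Haar integral
$$x\mapsto\int_K(kx)_i\,\overline{\lambda(k)}\,dk.$$
Enumerate these continuous functions as $f_1,f_2,\dots$. They separate the points of $A$, since the function $k\mapsto kx$ is determined by its Fourier coefficients. They satisfy $f_j(\varphi_tx)=e^{\mathrm i\nu_jt}f_j(x)$ for real numbers $\nu_j$.

Put $\pi_N=(f_1,\dots,f_N):A\to\mathbb C^N$. Let $Y$ be the vector field $\dot z_j=\mathrm i\nu_jz_j$ on $\mathbb C^N$, and let $Z_N$ be its subspace of zeros. The closure of its flow is a torus. Invariance in $\mathbb C^N$ will refer to this torus. The sets $\pi_N(X)$ are invariant, and by compactness
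$$X=\varprojlim\pi_N(X),\qquad X\cap S=\varprojlim\big(\pi_N(X)\cap Z_N\big).\tag{6}$$

**Localization.** For an invariant open set $U\subseteq\mathbb C^N$, let $\Omega(U)$ be the algebra of invariant smooth real differential forms. In this proof $d$ is the exterior derivative. Averaging over the torus shows that $(\Omega(U),d)$ has cohomology $H^*(U)$.

Let $\iota$ be contraction with $Y$. Cartan's formula gives $d\iota+\iota d=0$ on $\Omega(U)$. Hence $D=d+\iota$ is an odd derivation with $D^2=0$. Denote its $\mathbb Z/2$-graded cohomology by $H_D(U)$. Restriction of forms gives an isomorphism
$$H_D(U)\cong H^*(U\cap Z_N).\tag{7}$$
We recall the argument, since $U$ is not compact.

Suppose first that $U\cap Z_N=\emptyset$, and let $\theta=\langle Y,\cdot\rangle$. The form $D\theta=\|Y\|^2+d\theta$ is invertible because $d\theta$ is nilpotent. The form $\beta=\theta\wedge(D\theta)^{-1}$ satisfies $D\beta=1$. Every $D$-closed $\alpha$ then equals $D(\beta\wedge\alpha)$, so $H_D(U)=0$.

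In general, let $U'$ consist of the points $z+w$ with $z\in U\cap Z_N$, $w\perp Z_N$ and $\|w\|<\operatorname{dist}(z,\mathbb C^N\setminus U)$. The Mayer–Vietoris sequence for $U=U'\cup(U\setminus Z_N)$, formed with an invariant partition of unity, gives $H_D(U)\cong H_D(U')$. The homotopy $z+w\mapsto z+rw$, $0\le r\le1$, commutes with the torus. Its de Rham homotopy operator therefore anticommutes with $\iota$, and is also a homotopy operator for $D$. Since $D=d$ on $Z_N$, (7) follows.

**Passage to the limit.** Let $\Omega(X)$ be the direct limit of the algebras $\Omega(U)$, over all $N$ and all invariant open $U\supseteq\pi_N(X)$. The transition maps are pullbacks under inclusions and coordinate projections, and they commute with $d$ and $\iota$. These sets $U$ form a neighborhood basis of $\pi_N(X)$. Direct limits are exact, so (T1), (6) and (7) give
$$H(\Omega(X),d)=H^*(X),\qquad H(\Omega(X),D)=H^*(X\cap S),$$
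naturally in $X$.

**Filtration.** Put $F_{-1}=0$ and
$$F_q=\Omega^0(X)\oplus\dots\oplus\Omega^{q-1}(X)\oplus\{\alpha\in\Omega^q(X):d\alpha=0\}.$$
These are increasing $D$-subcomplexes with union $\Omega(X)$. Since $\iota$ maps closed forms to closed forms, it induces zero on $F_q/F_{q-1}$. This quotient thus has cohomology $H^q(X)$.

Set $E_q(X)=H(F_q,D)$. Then (4) is the exact sequence of the pair $(F_q,F_{q-1})$. For $q>n$ we have $H^q(X)=0$, so $E_{q-1}(X)\to E_q(X)$ is an isomorphism. Hence $E_n(X)\cong H(\Omega(X),D)=H^*(X\cap S)$.

**Ranks.** The kernel of the composite $E_q(X_{q+1})\to H^q(X_q)$ has codimension at most $\operatorname{rank}[H^q(X_{q+1})\to H^q(X_q)]$. By (4), its restriction to $X_q$ lies in the image of $E_{q-1}(X_q)$. Its image in $E_q(X_0)$ therefore has dimension at most $\operatorname{rank}[E_{q-1}(X_q)\to E_{q-1}(X_0)]$. Induction on $q$ gives (5). ∎

*Proof of Theorem 2.* As a retract of $G$, the set $A$ is locally contractible.

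**Local path-connectedness.** Let $s\in S$. Since the compact group $K$ fixes $s$, this point has arbitrarily small invariant compact neighborhoods in $A$. Starting from any one of them, $X_{n+1}$, choose such neighborhoods $X_{n+1}\supseteq\dots\supseteq X_0$ with each inclusion $X_p\to X_{p+1}$ null-homotopic.

By (5), the map $H^*(X_{n+1}\cap S)\to H^*(X_0\cap S)$ has rank at most one. Constant functions already account for rank one. Thus every locally constant function on $X_{n+1}\cap S$ is constant on $X_0\cap S$. Components and quasi-components agree in compact Hausdorff spaces, so $X_0\cap S$ lies in one component of $X_{n+1}\cap S$.

Every point of $S$ therefore has arbitrarily small connected neighborhoods, which makes $S$ locally connected. A locally connected complete metric space is locally path-connected, by the Mazurkiewicz–Moore–Menger theorem.

**Comparison of $A$ and $G$.** On any compact subset of $G$, the map $P$ is a uniform limit of maps $\varphi_t$, each homotopic to the inclusion. By (T2), a map sufficiently close to $P$ on this set is homotopic to it in $G$. Hence $P$ induces the identity on the singular homology of $G$. Since $P$ retracts $G$ onto $A$, we obtain $b_q(A)=b_q(G)$ for all $q$.

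**Betti numbers.** Exhaust $A$ by invariant compact sets with $X_i\subseteq\operatorname{int}_AX_{i+1}$. By (T2), each inclusion $X_i\to X_{i+1}$ factors through a compact polyhedral neighborhood of $X_i$ in $\mathbb R^n$. It thus has finite rank in cohomology. By (5), every sequence $(E_q(X_i))_i$ is tame.

Put $\mathcal E_q=\varprojlim E_q(X_i)$. By (T3), we have $\mathcal E_{-1}=0$, $\mathcal E_n=H^*(S)$, and exact sequences
$$\cdots\to\mathcal E_{q-1}\to\mathcal E_q\to H^q(A)\to\mathcal E_{q-1}\to\cdots.$$
In passing from $\mathcal E_{q-1}$ to $\mathcal E_q$, the dimension in parity $q$ grows by at most $b_q(G)$, and the dimension in the other parity does not grow. The Euler characteristic changes by exactly $(-1)^qb_q(G)$. Summing over $0\le q\le n$ proves (3). ∎

### C. Proof of Proposition 1

We may assume that $r=\sup_t\|\varphi_tx-x\|$ is finite, so Theorem 1 applies. Each $k\in K$ is an $\ell$-Lipschitz map from $G$ to $A$ with $\|kx-x\|\le r$. Define invariant compact sets
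$$X_0=Kx,\qquad X_{q+1}=K(\operatorname{conv}X_q).$$
Since $\|ky-x\|\le\ell\|y-x\|+r$, the set $X_q$ lies within distance $(1+\ell+\dots+\ell^q)r$ of $x$. Also $X_q\subseteq X_{q+1}$, and this inclusion is null-homotopic because it factors through $P:\operatorname{conv}X_q\to X_{q+1}$.

Let $e_q(X)\in E_q(X)$ be the image of $1\in E_0(X)$. Suppose $e_q(X_q)=0$ for some $q\ge1$. By (4), $e_{q-1}(X_q)$ comes from $H^q(X_q)$, which restricts to zero on $X_{q-1}$. Hence $e_{q-1}(X_{q-1})=0$.

If $X_n\cap S$ were empty, then $E_n(X_n)=0$, and we would conclude that $1=0$ in $H^0(X_0)$. This is impossible because $X_0\neq\emptyset$. So $X_n$ contains an equilibrium. ∎

### D. Proof of Theorem 3

The implication (2) ⇒ (1) is immediate, and (1) ⇒ (3) follows from Corollary 1. Assume (3). The reduced integral homology of $\Lambda$ is finite, so it is annihilated by some integer $m\ge2$. Let $h(u)=e^{-1/u}$ for $u>0$ and $h(u)=0$ for $u\le0$.

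**Step 1: a contractible set.** Embed $\Lambda$, linearly on simplices, in the open unit ball of $\mathbb R^a$, where $a=2\dim\Lambda+1$. Let $\Lambda^+$ be the union of small open sup-norm neighborhoods of the closed simplices. These neighborhoods are open convex polytopes. When they are small enough, they lie in the unit ball and have the same nerve as the closed simplices, so $\Lambda^+\simeq\Lambda$.

Write each polytope as $\{p_1>0,\dots,p_k>0\}$ with affine functions $p_i$. Let $\eta$ be the sum, over the polytopes, of the products $\prod_ih(p_i)$. Then $\eta\ge0$ is smooth, definable in $\mathbb R_{\exp}$, and positive exactly on $\Lambda^+$.

We use coordinates
$$(s,z_0,z_1,x,y)\in\mathbb R\times\mathbb C^2\times\mathbb R^a\times\mathbb R^2=\mathbb R^n,\qquad n=a+7.$$
For $j\in\mathbb Z$, the symbol $z_j$ means $z_0$ or $z_1$ according to the parity of $j$. The map
$$\tau(s,z_0,z_1,x,y)=(s+1,z_1,z_0,x,y)$$
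is an orientation-preserving isometry. The function
$$\alpha(s)=\frac{h(1/9-s^2)}{h(1/9-s^2)+h(s^2-1/36)}$$
is positive exactly for $|s|<1/3$, and equals one for $|s|\le1/6$. Define the $\tau$-invariant functions
$$\psi_0=\sum_{j\in\mathbb Z}\Big[\alpha(s-j)|z_j|^2+\alpha\big(s-j-\tfrac12\big)\,h\big(\operatorname{Re}(z_j^m\bar z_{j+1})\big)\Big],\qquad\psi=\psi_0+\eta(x).$$
Note that
$$\psi=|z_j|^2+\eta(x)\quad\text{for }|s-j|\le1/6.\tag{8}$$

Let $B=\{|z_0|,|z_1|,\|x\|,\|y\|\le1\}$. We claim that $B\cap\{\psi>0\}$ is contractible.

Put $Z=\mathbb R\times D^2\times D^2$ and $T=Z\cap\{\psi_0>0\}$. The set $T$ is covered by the relatively open sets
$$T_j=\{|s-j|<\tfrac13,\ z_j\ne0\},\qquad T_j'=\{|s-j-\tfrac12|<\tfrac13,\ \operatorname{Re}(z_j^m\bar z_{j+1})>0\}.$$
On both $T_j$ and $T_j'$, the function $\arg z_j$ is a homotopy equivalence to a circle. The only overlaps are $T_j'\cap T_j$ and $T_j'\cap T_{j+1}$, and each includes into $T_j'$ as a homotopy equivalence. The first maps to $T_j$ with degree one, and the second maps to $T_{j+1}$ with degree $m$. Thus $T$ has the homotopy type of a mapping telescope of degree-$m$ circle maps. It is path-connected, and its only nonzero reduced integral homology group is $H_1(T)=\mathbb Z[1/m]$.

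Apart from the factor $\{\|y\|\le1\}$, the set $B\cap\{\psi>0\}$ is the union of the relatively open sets $Z\times\Lambda^+$ and $T\times D^a$, which meet in $T\times\Lambda^+$. It is therefore homotopy equivalent to the join $T*\Lambda$. This join is simply connected because both factors are path-connected. Its reduced homology vanishes by the Künneth formula, since $m$ is invertible on $\widetilde H_*(T)$ and annihilates $\widetilde H_*(\Lambda)$. The claim follows from the Hurewicz and Whitehead theorems.

The faces of $B$, including its interior, are obtained by requiring some of the four norms to equal one and the rest to be smaller. Apply (T4) on a bounded range of $s$ and use $\tau$-invariance. This gives $\epsilon>0$ such that $(0,2\epsilon]$ contains no critical value of $\eta$, and none of $\psi$ on any face.

A partition of unity now gives a $\tau$-invariant field on $B\cap\{0<\psi<2\epsilon\}$ that is tangent to the faces and increases $\psi$ at unit rate. Since $B/\tau$ is compact, following this field up to level $\epsilon$ deformation retracts $B\cap\{\psi>0\}$ onto
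$$W_0=B\cap\{\psi\ge\epsilon\}.$$
Hence $W_0$ is contractible. In the same way, $\{\eta\ge\epsilon\}\simeq\Lambda$.

**Step 2: a vector field near $W_0$.** The set $W_0$ is defined by the five inequalities $u_i\le0$, where
$$u_0=|z_0|-1,\quad u_1=|z_1|-1,\quad u_2=\|x\|-1,\quad u_3=\|y\|-1,\quad u_4=\epsilon-\psi.$$
By the choice of $\epsilon$, the $u_i$ that vanish at a point of $W_0$ have independent differentials there. Compactness modulo $\tau$ then gives $\delta\in(0,1)$ such that, at every point of $O=\{u_i<\delta\text{ for all }i\}$, the nonnegative $u_i$ have independent differentials.

For $j\in\mathbb Z$, let $j^*\in\{0,1\}$ be the parity of $j+1$. Choose smooth vector fields $V_0,\dots,V_4$ on $O$ such that:

- (a) $du_k(V_i)$ equals $1$ for $k=i$ and $0$ for $k\ne i$, wherever $u_i\ge0$ and $u_k\ge0$.
- (b) For $|s-j|\le1/8$, no $V_i$ has an $s$-component, and $V_i$ has no $z_{j^*}$-component if $i\ne j^*$. Where in addition $u_{j^*}\ge0$, the field $V_{j^*}$ is the unit radial field $z_{j^*}/|z_{j^*}|$.
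- (c) The map $\tau$ interchanges $V_0$ and $V_1$, and preserves the other fields.

Near a given point, (a) is achieved by taking fields dual to the differentials of the constraints that are nonnegative there, and setting the other fields to zero. For $|s-j|<1/6$ this can be done in accordance with (b). Indeed, $u_{j^*}$ depends only on $z_{j^*}$, while by (8) the other constraints depend on neither $s$ nor $z_{j^*}$. Conditions (a) and (b) are affine in the fields. The local choices and their $\tau$-translates can therefore be patched by an equivariant partition of unity, which also gives (c).

Choose a smooth $\omega_0>0$ with $\omega_0(s)=1$ for $|s|\le23/24$ and $\omega_0(s+2)=m^2\omega_0(s)$. Put $\omega_1(s)=m\,\omega_0(s-1)$. Let $R$ be the rotation field
$$\dot z_0=\mathrm i\omega_0(s)z_0,\qquad\dot z_1=\mathrm i\omega_1(s)z_1,$$
with all other components zero. It rotates $z_j$ at frequency $m^j$ for $|s-j|\le23/24$. It thus preserves $z_j^m\bar z_{j+1}$ wherever this term occurs in $\psi$. Consequently $R$ preserves every $u_i$.

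The frequency of $z_{j^*}$ varies only for $|s-j|<1/24$, and we damp this coordinate there. Choose a smooth $c:\mathbb R\to[-1,1]$ with $c(s)=-1$ for $|s|\le1/24$ and $c(s)=1$ for $|s|\ge1/12$. Put
$$\kappa(r,c)=h(r-c)-h(-r-c).$$
Define on $O$
$$g=R-m^s\sum_{i=0}^4h(u_i)V_i,\tag{9}$$
with one modification: for $|s-j|\le1/8$, the term $h(u_{j^*})V_{j^*}$ is replaced by
$$\kappa\big(|z_{j^*}|,c(s-j)\big)\frac{z_{j^*}}{|z_{j^*}|}.\tag{10}$$
Since $\kappa(r,1)=h(r-1)$ for $r\ge0$, this changes nothing for $|s-j|\ge1/12$. Since $\kappa$ is odd in $r$, Whitney's theorem on even functions shows that $\kappa/r$ is a smooth function of $(r^2,c)$. Hence $g$ is smooth. It satisfies $g\circ\tau=m\,D\tau\cdot g$, so
$$\varphi_t\circ\tau=\tau\circ\varphi_{mt}.\tag{11}$$

By (b), $\dot s=0$ within distance $1/8$ of the integers. By (a),
$$\dot u_i=-m^sh(u_i)\quad\text{wherever }u_i\ge0,\tag{12}$$
except when $i=j^*$ and $|s-j|<1/12$. In that case $\dot u_i=-m^s\kappa$, which is negative when $u_i>0$.

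It follows that the smooth function $L=\sum_ih(u_i)$ satisfies $\dot L<0$ on $O\setminus W_0$. Fix $0<\gamma<h(\delta)$ and put $W=\{L\le\gamma\}\subset O$. This is a smooth $\tau$-invariant manifold with boundary, $W/\tau$ is compact, and $g$ points strictly inward along $\partial W$. Trajectories cannot cross the hyperplanes $s=j$, so those in $W$ exist for all $t\ge0$.

All equilibria lie in $W_0$. There $g$ is the sum of $R$ and a radial field orthogonal to it, and it vanishes exactly when $z_0=z_1=0$. The equilibrium set is therefore
$$\mathbb R\times\{0\}\times\{\eta\ge\epsilon\}\times D^2\simeq\Lambda.\tag{13}$$

**Step 3: $D\varphi_t$ is bounded on $W$, uniformly in $t\ge0$.** By (11), it suffices to consider trajectories in the compact forward invariant set $W\cap\{0\le s\le1\}$. Let $\xi(t)$ solve the variational equation along such a trajectory, with $\|\xi(0)\|=1$. The letter $C$ will denote constants independent of the trajectory and of $t$.

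*Case 1: $1/12<s(0)<11/12$.* The trajectory stays in this range. There (9) is unmodified and $R$ is a fixed skew-symmetric linear map.

Let $I=\{i:u_i(0)>0\}$. By (12), the constraints in $I$ stay positive and the others stay nonpositive. The latter contribute nothing to $g$ or $Dg$ along the trajectory. The function $w(t)=\sum_{i\in I}m^sh(u_i)$ satisfies $\int_0^\infty w\le5\delta$, again by (12).

For $i\in I$, put $\zeta_i=du_i(\xi)$, and let $\xi_s$ be the $s$-component of $\xi$. Linearizing (12) gives
$$\dot\zeta_i=-m^sh'(u_i)\zeta_i-(\log m)\,m^sh(u_i)\,\xi_s.$$
Integrating the resulting inequality for $|\zeta_i|$, we get
$$\int_0^tm^sh'(u_i)|\zeta_i|\le C+C\int_0^tw\|\xi\|.\tag{14}$$
The skew-symmetric part of $Dg$ does not change $\|\xi\|$, and $h'\ge0$. Linearizing (9) therefore gives
$$\frac{d}{dt}\|\xi\|\le Cw\|\xi\|+C\sum_{i\in I}m^sh'(u_i)|\zeta_i|.\tag{15}$$
Together these yield $\|\xi(t)\|\le C+C\int_0^tw\|\xi\|$. Gronwall's inequality bounds $\xi$ uniformly.

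*Case 2: $|s(0)-j|\le1/12$ for $j=0$ or $j=1$.* Now $s$ and $\xi_s$ are constant. By (b) and (10), the coordinate $z=z_{j^*}$ satisfies an equation of its own, with solution
$$z(t)=e^{\mathrm i\omega_{j^*}(s)t}\,\rho\big(m^st;\,|z(0)|,\,c(s-j)\big)\,\frac{z(0)}{|z(0)|}.$$
Here $\rho(\theta;r,c)$ solves $\partial_\theta\rho=-\kappa(\rho,c)$ with initial value $r\in[0,2]$. We have four estimates.

- $0\le\rho\le r$ and $0\le\partial_r\rho\le1$, because $\kappa(0,c)=0$ and $\partial_r\kappa\ge0$.
- $|\partial_c\rho|\le1$, by variation of constants, because $|\partial_c\kappa|\le\partial_r\kappa$.
- $\theta|\partial_\theta\rho|\le2$, because $|\partial_\theta\rho|$ is nonincreasing and has integral at most $r$.
- Where $\omega_{j^*}'(s)\ne0$, the product $t\rho$ is bounded. Indeed, there $c=-1$, and $\kappa(\rho,-1)=h(1+\rho)-h(1-\rho)\ge\rho/C$ on $[0,2]$, so $\rho$ decays exponentially.

These estimates bound the derivatives of $z(t)$ with respect to $z(0)$ and $s$ when $z(0)\neq0$. The bound extends to $z(0)=0$ by continuity.

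Let $\xi'$ collect the $(z_j,x,y)$-components of $\xi$. We have shown that $\|\xi\|\le\|\xi'\|+C$. The frequency of $z_j$ is constant in the present range of $s$. After removing $j^*$ from $I$, (14) holds as before, and (15) holds with $\|\xi'\|$ on its left side. Gronwall's inequality again bounds $\xi$.

**Step 4: $W$ is a cylinder.** Along the field $-\sum_ih(u_i)V_i$, each nonnegative constraint obeys $\dot u_i=-h(u_i)$. This flow preserves $W$ and fixes $W_0$. The length of a trajectory after time $t$ is at most $C\sum_i\max(u_i(t),0)$, which tends to zero uniformly on $W$. Hence $W$ deformation retracts onto $W_0$ and is contractible.

Let $W'=W\cap\{y=0\}$, a manifold with nonempty boundary. The fiber of $W$ over a point of $W'$ is a disk in $y$, whose radius is at least one and varies continuously. So $W$ is homeomorphic to $W'\times D^2$, and $W'$ is contractible. Consequently
$$\partial W\cong(W'\times\mathbb S^1)\cup(\partial W'\times D^2)\simeq\partial W'*\mathbb S^1$$
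is simply connected.

The quotient $Q=W/\tau$ is a compact orientable $n$-manifold with fundamental group $\mathbb Z$ and universal cover $W$. Let $Q_0\cong\mathbb S^1\times D^{n-1}$ be a tubular neighborhood of an interior circle generating $\pi_1(Q)$, and let $Q_1$ be the closure of its complement. Tildes will denote preimages in $W$.

By general position, $\widetilde Q_1$ is simply connected. So are its two boundary components. Excision gives
$$H_*(\widetilde Q_1,\partial\widetilde Q_0;\mathbb Z)=H_*(W,\widetilde Q_0;\mathbb Z)=0.$$
Thus $\partial Q_0\to Q_1$ is a homotopy equivalence. Poincaré–Lefschetz duality with group-ring coefficients gives the same for $\partial Q\to Q_1$. By (T5), $Q_1$ is a product, and so $Q\cong\mathbb S^1\times D^{n-1}$.

Lifting gives a diffeomorphism $\Theta:W\to\mathbb R\times D^{n-1}$ that conjugates $\tau$ to the unit translation. Both $D\Theta$ and its inverse are bounded, because $\tau$ and the translation are isometries with compact quotients.

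**Step 5: extension to $\mathbb R^n$.** In coordinates $(p,v)\in\mathbb R\times\mathbb R^{n-1}$, write $\Theta_*g=m^p\tilde g$. The field $\tilde g$ is 1-periodic in $p$ and points strictly inward at $\|v\|=1$. Using a partition of unity, extend it smoothly and periodically so that its radial component is negative for $\|v\|\ge1$, and
$$\tilde g(p,v)=\big(0,\,-e^{\|v\|}v/\|v\|\big)\quad\text{for }\|v\|\ge2.$$
Let $\hat g=m^p\tilde g$. The extension adds no equilibria, so by (13) the equilibrium set of $\hat g$ is homotopy equivalent to $\Lambda$.

Every forward trajectory of $\hat g$ consists of at most three consecutive pieces. On each of them the derivative of the flow is uniformly bounded.

- In $\{\|v\|\ge2\}$, both $p$ and $v/\|v\|$ are constant, and $\|v(t)\|=-\log(e^{-\|v(0)\|}+m^pt)$. Its derivatives with respect to $\|v(0)\|$ and $p$ are at most $1$ and $\log m$ in absolute value. Angular displacements are multiplied by $\|v(t)\|/\|v(0)\|\le1$.
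- In $\{1\le\|v\|\le2\}$, the analogue of (11) lets us assume that the piece starts with $p\in[0,1]$. Here $\tilde g$ is bounded and its radial component is bounded above by a negative constant, so $p$ changes by a bounded amount. The piece therefore lies in a fixed compact set and has bounded duration.
- In $\{\|v\|\le1\}$, the bound follows from Steps 3 and 4.

Thus $\hat g$ is forward complete, and by the chain rule its flow satisfies $\|D\hat\varphi_t\|\le\ell$ on $\mathbb R^n$ for some $\ell$ and all $t\ge0$. Integrating along segments shows that it has Euclidean gain $\ell$, which proves (2). ∎
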